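# A Cheeger inequality for the detectability threshold of general modular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the information-theoretic detectability threshold of sparse stochastic block models with an arbitrary modular pattern, assuming that all clusters have the same expected degree. Let $\beta$ be the largest fraction of its entropy that a grouping of the clusters shares across a random edge. For every $\delta>0$, the critical average degree lies between $\kappa\beta^{-1/2+\delta}$ and $2/\beta$. The constant $\kappa>0$ depends only on $\delta$, and not on the number of clusters, their sizes, or their affinities. The upper bound is a first-moment estimate. The lower bound is the main result, and its exponent $1/2$ cannot be increased. The same bounds hold for the reconstruction of a finite reversible Markov chain on a Poisson tree. As a consequence, we characterize the sequences of regular module graphs whose thresholds diverge regardless of the noise strength.

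## I. Introduction

A partition of a network is meaningful only if the network holds enough information to support it. The usual setting for this question is the sparse stochastic block model [1,2], in which one looks for the smallest average degree $c^*$ at which the planted clusters can be inferred better than chance.

Much is known for the symmetric model. With two clusters, $c^*$ is the point at which belief propagation (BP) becomes linearly unstable, called the Kesten–Stigum threshold [3,4]. The same holds for three and four clusters at large degree [5], and recent preprints treat all degrees for three clusters and for four assortative clusters [6]. A variational formula gives the threshold in the disassortative case [7], and moment methods give its order when there are many clusters and the signal is weak [8]. For any modular pattern, inference is possible in polynomial time above the Kesten–Stigum threshold [9].

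Kawamoto and Kabashima [10] asked how detectability depends on the pattern itself (see also Ref. [11]). They encoded the pattern in a *module graph* on the $q$ clusters. For an $a$-regular module graph with second eigenvalue $\lambda_2$, they found that the uninformative BP fixed point is stable at every noise strength when $c<(a/\lambda_2)^2$. Through Cheeger's inequality, they connected detectability with hierarchy, that is, with a good way of merging the clusters into larger groups. They left the information-theoretic limit open.

That limit is not governed by $\lambda_2$. A noise-free module graph with $a\le\sqrt q$ is detectable for all $c>4$, however good an expander it is (Sec. IV). The general lower bounds, from the second moment [8] and from contraction of information [12,13], also fail to characterize the limit: we give models in which the bounds of Refs. [8] and [13] stay bounded while $c^*$ diverges.

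In this paper we show that hierarchy does govern detectability, provided that groupings into arbitrarily many parts are allowed and are measured by entropy. Let $\beta$ be the maximum, over groupings of the clusters, of the mutual information between the groups at the two ends of an edge divided by the entropy of the grouping. For every block model with equal expected degrees and every $\delta>0$, we prove

$$\kappa\,\beta^{-1/2+\delta}\le c^*\le 2/\beta ,$$

where $\kappa>0$ depends only on $\delta$. The upper bound is the first-moment argument of Refs. [8,9] applied to a grouping, and it coincides with Peixoto's description-length criterion [14] for that grouping. The lower bound is its converse: if any method can detect the structure at degree $c$, then some grouping meets that criterion at degree $c^{2+o(1)}$. To our knowledge, it was not previously known even that $\beta\to0$ forces $c^*\to\infty$. As in Cheeger's inequality, a quadratic gap between the two sides is unavoidable.

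## II. Stochastic block model

Fix $q\ge2$, a positive probability vector $\boldsymbol\gamma$, and a symmetric nonnegative $q\times q$ matrix $K$. Each of $N$ vertices independently receives a cluster $\sigma_i$ with law $\boldsymbol\gamma$. Vertices $i$ and $j$ are then joined independently with probability $\omega_{\sigma_i\sigma_j}=cK_{\sigma_i\sigma_j}/N$. The parameters are known and stay fixed as $N\to\infty$. Throughout, we assume

$$\sum_{s'}K_{ss'}\gamma_{s'}=1\quad\text{for all }s, \tag{1}$$

so that every cluster has expected degree $c$. Without (1), the degrees alone are informative at every $c>0$.

The model of Ref. [10], with an $a$-regular module graph $W$ and noise strength $\epsilon\in[0,1]$, is the case

$$\gamma_s=\frac1q,\qquad K=q\,\frac{(1-\epsilon)W+\epsilon\mathbf 1\mathbf 1^\top}{(1-\epsilon)a+\epsilon q}. \tag{2}$$

For a labeling $\boldsymbol x$ of the vertices with at most $q$ labels, let $Q(\boldsymbol x,\boldsymbol\sigma)$ be the $\ell^1$ distance between the empirical law of the pairs $(x_i,\sigma_i)$ and the product of its marginals. The structure is *detectable* if there are a constant $\delta>0$ and an estimator $\boldsymbol x(G)$ with $Q\ge\delta$ with high probability. No limit is placed on computation. For clusters of equal size, this amounts to beating a random guess [9]. The *detectability threshold* $c^*$ is the infimum of the degrees at which the structure is detectable.

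Let $(\sigma,\sigma')$ denote the clusters at the two ends of a random edge, with law $\gamma_s\gamma_{s'}K_{ss'}$. A *grouping* is a function $f$ on $\{1,\dots,q\}$. We write $H(f)=H(f(\sigma))$ and $I(f;g')=I(f(\sigma);g(\sigma'))$, with natural logarithms. The latter is the objective of information-theoretic co-clustering [15]. Define

$$\beta=\max_f\frac{I(f;f')}{H(f)},\qquad \rho=\max_{f,g}\frac{I(f;g')}{\sqrt{H(f)H(g)}}, \tag{3}$$

where $f$ and $g$ are nonconstant. The quantity $1-\beta=\min_f H(f(\sigma')\mid f(\sigma))/H(f)$ is an entropic form of the edge expansion of the module graph.

The two parameters satisfy

$$\beta\le\rho\le\sqrt{2\beta}. \tag{4}$$

To see the second inequality, suppose $H(f)\le H(g)$. Then $I(f;g')\le H(f)$. Applying the definition of $\beta$ to the grouping $(f,g)$ gives $I(f;g')\le2\beta H(g)$. Multiplying these bounds proves (4).

## III. Bayesian inference of the stochastic block model

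An *observation* $X$ is a countably valued random variable generated from $\sigma\sim\boldsymbol\gamma$ by a channel. Its *size* is $|X|=I(X;\sigma)$. A grouping is an observation of size $H(f)$. Unless stated otherwise, all observations appearing in one expression are conditionally independent given $\sigma$, including repeated occurrences of the same symbol. We write $XY$ for a joint observation and $X^t$ for $t$ copies of $X$.

We write $X'$ for the observation obtained by drawing $\sigma'$ given $\sigma$ and applying the channel of $X$ to $\sigma'$. Symmetry of $K$ and data processing give

$$I(X';Y)=I(X;Y')\le\min(|X|,|Y|). \tag{5}$$

### A. Inference on a tree

The BP update consists of two operations: passing an observation across an edge, and pooling the observations from the neighbors. Thus we set

$$U_0=\sigma,\qquad U_{\ell+1}=(U_\ell')^{D}, \tag{6}$$

where $D$ is an observed Poisson variable of mean $c$, independent of $\sigma$. The observation $U_\ell$ consists of a Poisson tree of depth $\ell$ together with the clusters at that depth. The sizes $|U_\ell|$ are nonincreasing. The *reconstruction threshold* $c_{\rm tree}$ is the infimum of those $c$ for which their limit is positive. The following comparison is standard [3,5].

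**Lemma 1.** $c_{\rm tree}\le c^*$.

*Proof.* Let $c<c_{\rm tree}$ and fix $\ell$. Reveal $G$ and the clusters of all vertices at distance at least $\ell$ from vertex 1. The labeled neighborhood of vertex 1 converges in law to the tree, and $\sigma_2$ is revealed with high probability.

The posterior weight of the hidden clusters is their weight on the tree times the factors $1-\omega$ from nonadjacent pairs. By (1), these factors contribute $e^{-c+o(1)}$ for each hidden vertex, whichever cluster it is assigned. The number of hidden vertices is bounded in probability. Hence $\limsup_N I(\sigma_1;G,\sigma_2)\le|U_\ell|$ for every $\ell$, and therefore

$$\mathbb E\,|\mathbb P(\sigma_1=s\mid G,\sigma_2)-\gamma_s|\to0.$$

The same holds for every pair of vertices. Expanding the square shows that $N^{-1}\sum_iw_i(G)(\mathbf 1[\sigma_i=s]-\gamma_s)\to0$ in $L^2$ for any weights $w_i(G)\in[0,1]$. Taking $w_i$ to be the indicator of a class of the estimator gives $Q\to0$ in probability. ∎

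### B. Redundancy and its extraction

Tracking the size through (6) gives the contraction bound of Ref. [13]. That bound is poor when an observation holds much information that its independent copies never confirm. We track the confirmed information instead. Fix $\theta\in(0,1)$ and define

$$R(X)=\sup_{t\ge1}\frac{I(X;X^t)}{t^\theta},\qquad B(X)=\sup_{T:\,|T|>0}\frac{I(X;T)^{1+\theta}}{|T|^\theta}. \tag{7}$$

Here $t$ is an integer and $T$ is an observation. In Secs. III B and III C, $C$ denotes constants that depend only on $\theta$.

The *redundancy* $R$ is easy to control under pooling. The quantity $B$, which is a functional of the information bottleneck curve [16], can be transported across an edge by (5). The main step is to show that the two are comparable. This is not automatic, because the mutual information of two variables generally cannot be extracted into a variable of comparable size [17]. We use the availability of many copies, together with the copying construction of Zhang and Yeung [18,19].

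Fix $X$. For an observation $V$, let

$$J(V,t)=I(X;VX^t),$$

which is nondecreasing in $t$. We write $J(t)$ when $V$ is trivial. The chain rule gives

$$I(X^n;Z\mid V)=\sum_{i=0}^{n-1}\,[J(VZ,i)-J(V,i)]. \tag{8}$$

For arbitrary jointly distributed variables, it also gives

$$\sum_{k=1}^m I(Z;Y_k\mid V)\le I(Z;Y_1\cdots Y_m\mid V)+\sum_{k=1}^m I(Y_k;Y_{<k}\mid V), \tag{9}$$

since $I(Z;Y_k\mid V)\le I(ZY_{<k};Y_k\mid V)$.

The next lemma replaces half of the copies of $X$ by a summary. The cost of the summary involves only $J$, and not the size of the copies.

**Lemma 2.** Let $V$ be an observation, let $t\ge1$, $m\ge2$, $u\ge0$ be integers, and put $n=\lceil t/2\rceil$. There is an observation $\tilde V$ such that

$$|\tilde V|\le|V|+mt\,J(V,u+mt) \tag{10}$$

and

$$J(\tilde V,n-1)\ge J(V,t)-\frac{J(V,2mt)-J(V,t)}{m-1}-4\,[J(V,u+mt)-J(V,u)]. \tag{11}$$

*Proof.* Let $Y=(Y_1,\dots,Y_m)$ consist of $m$ copies of $X^t$, and let $Z=X^u$. Draw $\tilde Z$ from the conditional law of $Z$ given $(V,Y)$, independently of everything else given $(V,Y)$. Then $(V,Y,\tilde Z)$ and $(V,Y,Z)$ have the same law.

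Set $\tilde V=(V,\tilde Z)$. This is an observation of $\sigma$. It depends on $Y$, but it is conditionally independent of any fresh copies of $X$. By data processing,

$$|\tilde V|-|V|=I(\tilde Z;\sigma\mid V)\le I(\tilde Z;Y\mid V)=I(Z;Y\mid V).$$

By (8), the last term is at most $mt\,J(V,u+mt)$. This proves (10).

The equality of laws and (8) also give

$$\tau:=\sum_kI(Y_k;Y_{<k}\mid\tilde V)=\sum_kI(Y_k;Y_{<k}\mid VZ)\le mt\,[J(V,u+mt)-J(V,u)].$$

Take fresh copies $X^n$. By (9),

$$\sum_kI(X^n;Y_k\mid\tilde V)\le I(X^n;Y\mid\tilde V)+\tau.$$

Add $mI(X^n;\tilde V)$ to both sides. We have $I(X^n;Y_k\tilde V)\ge I(X^n;Y_kV)$ and $I(X^n;Y\tilde V)=I(X^n;YV)$, so

$$m\,I(X^n;VX^t)\le(m-1)\,I(X^n;\tilde V)+I(X^n;VX^{mt})+\tau.$$

Expand the three mutual informations by (8). The terms $J(i)$ cancel, because the coefficients on each side add up to $m$. Dividing by $n$ and using monotonicity, we obtain

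$$m\,J(V,t)\le(m-1)\,J(\tilde V,n-1)+J(V,2mt)+\tau/n.$$

Since $mt\le4n(m-1)$, this implies (11). ∎

**Proposition 3.** For every observation, $B(X)/6\le R(X)\le C\,B(X)$.

*Proof.* Write $R=R(X)$ and $B=B(X)$. Note that $R\le\ln q$ is finite. For an integer $v\ge1$, (8) gives

$$vJ(V,t)\le\sum_{i<v}J(V,t+i)=\sum_{i<v}J(t+i)+I(X^v;V\mid X^t),$$

and hence

$$J(V,t)\le R\,(t+v)^\theta+|V|/v. \tag{12}$$

Suppose $I=I(X;T)>0$. Take $t=0$, $V=T$ and $v=\lceil2|T|/I\rceil\le3|T|/I$ in (12). This gives $I/2\le R(3|T|/I)^\theta$, which proves the first inequality.

For the second inequality, fix $v\ge1$, put $\xi=(1+\theta)/2$, and define

$$F(t)=\max_V\Big[J(V,t)-\frac2v|V|\Big],\qquad \Delta=\max_{t\ge1}\frac{F(t)-F(0)}{t^\xi}.$$

The first maximum is attained. Indeed, $J(V,t)=|X|-I(X;\sigma\mid VX^t)$, so the objective is an average of a continuous function of the posterior of $\sigma$ given $V$, and Carathéodory's theorem applies. The function $F$ is nonnegative, nondecreasing and bounded, so the second maximum is attained as well. We claim that

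$$\Delta\le C\,R\,v^{\theta-\xi}. \tag{13}$$

Let $t$ attain $\Delta$. If $t\ge v$, then (12) gives $F(t)\le R(2t)^\theta$, and (13) follows.

Suppose $t<v$, and let $V$ attain $F(t)$. Since $F(t)\ge0$, (12) implies $|V|/v\le R(2v)^\theta$. Moreover, for every $t'\ge t$,

$$J(V,t')-J(V,t)\le F(t')-F(t)\le\Delta\,t'^{\,\xi}. \tag{14}$$

Choose an integer $m\ge2$ and then an integer $L\ge1$, both depending only on $\theta$, so large that

$$\frac{(2m)^\xi}{m-1}+4(2m)^\xi L^{\xi-1}\le\zeta:=\frac{1-2^{-\xi}}2 .$$

We choose $u$ by averaging, as in the pinning lemma [20]. As $u$ ranges over $t+kmt$ with $0\le k<L$, the increments $J(V,u+mt)-J(V,u)$ sum to at most $\Delta(2Lmt)^\xi$ by (14). Take $u$ with the smallest increment and apply Lemma 2. By (11) and (14),

$$J(\tilde V,n-1)\ge J(V,t)-\zeta\Delta t^\xi .$$

By (12) and the bound on $|V|$, we have $J(V,u+mt)\le CRv^\theta$. Thus (10) gives $|\tilde V|\le|V|+CRtv^\theta$. Using $\tilde V$ as a candidate for $F(n-1)$, and $n-1\le t/2$, we find

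$$F(0)+\Delta(t/2)^\xi\ge F(n-1)\ge F(t)-\zeta\Delta t^\xi-CRtv^{\theta-1}.$$

Since $F(t)=F(0)+\Delta t^\xi$, it follows that

$$\zeta\Delta\le CRt^{1-\xi}v^{\theta-1}\le CRv^{\theta-\xi}.$$

This proves (13).

Next, $F(0)\le Bv^\theta$. Indeed, if $I(X;V)>2|V|/v$, then

$$I(X;V)^{1+\theta}\le B|V|^\theta\le B\,[vI(X;V)]^\theta.$$

Consequently, for all $t,v\ge1$,

$$J(t)\le F(t)\le Bv^\theta+CR\,v^{\theta-\xi}t^\xi .$$

Set $v=kt$, where the integer $k$ depends only on $\theta$ and satisfies $Ck^{\theta-\xi}\le1/2$. Dividing by $t^\theta$ and taking the supremum over $t$ gives $R\le k^\theta B+R/2$. ∎

### C. Propagation of the redundancy

We first treat the pooling step of (6).

**Lemma 4.** For an integer $d\ge1$, $R(X^d)\le2d^{1+\theta}R(X)$. If $D$ is Poisson with mean $c\ge1$, then $R(X^D)\le3c^{1+\theta}R(X)$.

*Proof.* By (8), $I(X^d;X^e)\le R(X)\,d(d+e)^\theta$. Taking $e=dt$ proves the first claim. For the second, condition on the independent Poisson counts $D_0,\dots,D_t$. Size biasing and Jensen's inequality give

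$$\mathbb E\,D_0(D_0+\dots+D_t)^\theta\le c\,(1+c+ct)^\theta\le3c^{1+\theta}t^\theta. \qquad∎$$

The edge step requires an analog of Hölder's inequality.

**Lemma 5.** For any two observations, $I(X;Y)^{1+\theta}\le C\,R(X)R(Y)^\theta$.

*Proof.* Let $Z$ report a fair coin and then $X$ or $Y$, according to the coin. Then $I(Z;T)$ is the average of $I(X;T)$ and $I(Y;T)$, so $B(Z)\le\max(B(X),B(Y))$. Two copies of $Z$ share information at least $I(X;Y)/2$. Proposition 3 therefore gives

$$I(X;Y)\le2R(Z)\le C\,[R(X)+R(Y)].$$

Apply this to $X^d$ and $Y$. By (9) and Lemma 4,

$$d\,I(X;Y)\le I(X^d;Y)+d^{1+\theta}R(X)\le C\,[d^{1+\theta}R(X)+R(Y)].$$

If $0<R(X)\le R(Y)$, the choice $d=\lceil(R(Y)/R(X))^{1/(1+\theta)}\rceil$ proves the lemma. If $0<R(Y)<R(X)$, exchange $X$ and $Y$ and use $R(Y)R(X)^\theta\le R(X)R(Y)^\theta$. If either redundancy vanishes, then $I(X;Y)=0$ by Proposition 3. ∎

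Let $\bar\rho$ be the analog of $\rho$ with arbitrary observations of positive size in place of groupings:

$$\bar\rho=\sup_{S,T}\frac{I(S;T')}{\sqrt{|S||T|}}.$$

**Proposition 6.** For every observation, $R(X')\le C\bar\rho^{\,2\theta^2}R(X)$.

*Proof.* By (5), for any $S$ and $T$,

$$I(S;T')^{1+\theta}\le(\bar\rho^{\,2}|S||T|)^\theta\,|T|^{1-\theta}.$$

Thus $B(T')\le\bar\rho^{\,2\theta}|T|$, and Proposition 3 gives $R(T')\le C\bar\rho^{\,2\theta}|T|$. By (5) and Lemma 5,

$$I(X';T)^{1+\theta}=I(X;T')^{1+\theta}\le C\,R(X)\,\bar\rho^{\,2\theta^2}|T|^\theta .$$

This bounds $B(X')$. Another application of Proposition 3 completes the proof. ∎

### D. From observations to groupings

It remains to compare $\bar\rho$ with $\rho$. In this subsection, $C$ denotes absolute constants. The next lemma is an entropic counterpart of the Bilu–Linial converse to the expander mixing lemma [21].

**Lemma 7.** Let $\sigma$ have any law on a finite set, let $Y$ be an observation, and let $0<\eta\le1$. Suppose that $I(\mathbf 1_S;Y)\le\eta H(\mathbf 1_S)$ for every set $S$ of clusters. Then every observation $T$ satisfies

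$$I(T;Y)\le C\eta\ln(e/\eta)\,|T|.$$

*Proof.* Let $h(x)=(1+x)\ln(1+x)-x$ and $\Psi(x)=|x|\ln(1+|x|)$. These functions are within constant factors of each other on $[-1,\infty)$. The function $\Psi$ is convex, with $\Psi(x)\le x^2$ and $\Psi(2x)\le4\Psi(x)$. For a function $u$ of $\sigma$, write $Pu=\mathbb E[u\mid Y]-\mathbb Eu$.

Let $S$ have probability $p>0$, and put $z=P\mathbf 1_S$. Then

$$p\,\mathbb Eh(z/p)\le I(\mathbf 1_S;Y)\le\eta p\ln(e/p),$$

so $\mathbb E\Psi(z/p)\le C\eta p\,\Psi(1/p)$. For $|z|\le1$, the ratio $\Psi(bz)/\Psi(b)$ is nondecreasing in $b$, because $x/[(1+x)\ln(1+x)]$ is decreasing. Therefore

$$\mathbb E\Psi(bP\mathbf 1_S)\le C\eta p\,\Psi(b)\qquad(0<b\le1/p). \tag{15}$$

Letting $b\to0$ gives $\mathbb E(P\mathbf 1_S)^2\le C\eta p$.

Now let $u\ge0$, $p_s=\mathbb P(u>s)$ and $z_s=P\mathbf 1_{\{u>s\}}$, so that $Pu=\int_0^\infty z_s\,ds$. For $s<t$,

$$\mathbb Ez_sz_t\le\min\Big\{p_t,\ C\eta\Big(\frac st\,p_s+\frac ts\,p_t\Big)\Big\},$$

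where the second bound follows from the Cauchy–Schwarz inequality. Integrate the first bound over $s<\eta t$ and the second over $\eta t\le s<t$. Since $\int_0^\infty tp_t\,dt=\mathbb Eu^2/2$, we obtain

$$\mathbb E(Pu)^2\le C\eta\ln(e/\eta)\,\mathbb Eu^2. \tag{16}$$

Let $\phi$ be the density of the posterior of $\sigma$, given a value of $T$, relative to the prior. The informations $|T|$ and $I(T;Y)$ are the averages over that value of $\mathbb Eh(\phi-1)$ and $\mathbb Eh(P\phi)$, respectively. Decompose $\phi-1=u_1-u_2+u_3$, where

$$u_1=\min\{(\phi-1)_+,1\},\qquad u_2=(1-\phi)_+,\qquad u_3=(\phi-2)_+ .$$

Then $h(P\phi)\le C\sum_i\Psi(Pu_i)$. For $i=1,2$ we have $u_i^2\le Ch(\phi-1)$, so (16) gives the required bound on these two terms.

For $u_3$, redefine $p_s=\mathbb P(\phi>s)$ and $z_s=P\mathbf 1_{\{\phi>s\}}$, and set $w_s=p_s+s^{-2}$. We have $\int_2^\infty w_s\,ds\le2$. Jensen's inequality, followed by (15) with $b=1/w_s$, gives

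$$\mathbb E\Psi(Pu_3)\le2\int_2^\infty w_s\,\mathbb E\Psi(z_s/w_s)\,ds\le C\eta\int_2^\infty p_s\ln(1+s^2)\,ds.$$

The last expression is at most $C\eta\,\mathbb Eh(\phi-1)$, because $\int_1^\infty p_s\ln s\,ds\le\mathbb Eh(\phi-1)$. ∎

**Proposition 8.** If $\rho>0$, then $\bar\rho\le C\rho\ln(e/\rho)$.

*Proof.* Suppose that $I(S;Y)=r|S|>0$. Choose $\eta=r/[C\ln(e/r)]$ with $C$ so large that the factor in Lemma 7 is at most $r/2$. Let the grouping $f$ maximize $I(f;Y)-\eta H(f)$.

Comparison with the constant grouping gives $I(f;Y)\ge\eta H(f)$. Splitting one group of $f$ cannot increase the objective, so Lemma 7 applies conditionally on each group. Hence

$$I(S;Y)\le I(f;Y)+I(S;Y\mid f)\le I(f;Y)+\frac r2|S|.$$

Thus $I(f;Y)\ge I(S;Y)/2$, and

$$\frac{I(f;Y)^2}{H(f)}\ge\frac{I(S;Y)^2}{C|S|\ln(e/r)}. \tag{17}$$

Now suppose that $I(S;T')^2=x|S||T|$ with $x>0$, and take $Y=T'$. By (5), $r\ge x$. Thus (17) replaces $S$ by a grouping and reduces $x$ by a factor of at most $C\ln(e/x)$. Using the symmetry in (5), replace $T$ in the same way. We obtain $\rho^2\ge x/[C\ln^2(e/x)]$, which implies the claim. ∎

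## IV. Detectability threshold

**Theorem.** For every $\alpha\in(0,1)$ there is $\kappa>0$, depending only on $\alpha$, such that every stochastic block model satisfying (1) obeys

$$\kappa\,(2\beta)^{-\alpha/2}\ \le\ \kappa\,\rho^{-\alpha}\ \le\ c_{\rm tree}\ \le\ c^*\ \le\ \frac2\beta . \tag{18}$$

*Proof.* If $\beta=0$, then $\sigma$ and $\sigma'$ are independent, and every term is infinite. Assume $\beta>0$. The first inequality is (4), and the third is Lemma 1.

For the second inequality, choose $\theta<1$ with $2\theta^2/(1+\theta)>\alpha$. The tree dies out when $c\le1$, so we may assume $c\ge1$. Lemma 4 and Proposition 6 give

$$R(U_{\ell+1})\le C\,c^{1+\theta}\,\bar\rho^{\,2\theta^2}\,R(U_\ell).$$

By Proposition 8, the prefactor is less than 1 whenever $c<\kappa\rho^{-\alpha}$, for a suitable $\kappa$ depending only on $\alpha$. Then $R(U_\ell)\to0$. Taking $T=\sigma$ in (7) gives

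$$|U_\ell|^{1+\theta}\le H(\sigma)^\theta B(U_\ell)\le6H(\sigma)^\theta R(U_\ell)\to0 .$$

For the last inequality, let $c>2/\beta$ and let $f$ attain $\beta$. Denote the laws of $f(\sigma)$ and $(f(\sigma),f(\sigma'))$ by $p_x$ and $p_{xy}$. For small $\zeta>0$, the bounded function

$$w(x,y)=\ln\frac{(1-\zeta)p_{xy}+\zeta p_xp_y}{p_xp_y}$$

satisfies

$$\sum_{x,y}p_xp_ye^{w(x,y)}=1,\qquad A:=\frac c2\sum_{x,y}p_{xy}\,w(x,y)>H(f).$$

Define the score of a labeling by $\Lambda(\boldsymbol x)=\sum_{ij\in E(G)}w(x_i,x_j)$. The estimator maximizes $\Lambda$ over the $e^{NH(f)+o(N)}$ labelings whose class fractions are within $N^{-1/3}$ of $p$. With high probability the labeling $(f(\sigma_i))_i$ is admissible and has score $AN+o(N)$.

Condition on an assignment $\boldsymbol\sigma$ with cluster fractions $\boldsymbol\gamma+o(1)$. For an admissible $\boldsymbol x$ with $Q(\boldsymbol x,\boldsymbol\sigma)<\delta$,

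$$\ln\mathbb E\,e^{\Lambda(\boldsymbol x)}\le\sum_{i<j}\omega_{\sigma_i\sigma_j}\big(e^{w(x_i,x_j)}-1\big)=N\,[O(\delta)+o(1)],$$

since the leading term vanishes when the joint empirical law is the product of $p$ and $\boldsymbol\gamma$. By Markov's inequality and a union bound, with high probability all such labelings have score at most $N[H(f)+O(\delta)+o(1)]$. For small $\delta$ this is below the planted score. Hence the maximizer has $Q\ge\delta$ with high probability. ∎

The last inequality has a description-length interpretation [14]. Specifying the groups of the vertices costs $NH(f)$ nats, and it saves $(cN/2)I(f;f')$ nats in specifying the edges. Thus $2/\beta$ is the degree above which some grouping pays for itself. When the maximum defining $\rho$ is comparable to $\beta$, the theorem gives $c^*=\beta^{-1+o(1)}$ as $\beta\to0$.

For a noise-free $a$-regular module graph, the identity grouping gives $\beta\ge1-\ln a/\ln q$. This yields $c^*\le4$ for $a\le\sqrt q$, as stated in the introduction. The theorem also identifies the patterns that are impossible to infer regardless of their fuzziness.

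**Corollary 1.** Let $W_1,W_2,\dots$ be regular module graphs in the model (2), and let $\beta_n$ be the value of (3) for $W_n$ at $\epsilon=0$. Then

$$\inf_{0\le\epsilon\le1}c^*(W_n,\epsilon)\to\infty\quad\Longleftrightarrow\quad\beta_n\to0 .$$

*Proof.* For fixed $\boldsymbol\gamma$, the information $I(f;f')$ is a relative entropy with respect to a fixed product law. It is therefore convex in $K$, and so is $\beta$. The matrix (2) is a convex combination of its value at $\epsilon=0$ and $\mathbf 1\mathbf 1^\top$, so noise cannot increase $\beta$. Now apply (18). ∎

The same reasoning controls two operations for which the BP equations offer no evident comparison.

**Corollary 2.** Let $\alpha$ and $\kappa$ be as in the theorem, and consider models satisfying (1) with $c^*\ge c_0$. Each of the following models has threshold at least $\kappa(c_0/4)^{\alpha/2}$:

1. a convex combination of any number of such models with the same $\boldsymbol\gamma$;
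2. a model obtained from one of them by merging clusters and averaging the affinities with weights $\boldsymbol\gamma$.

*Proof.* The original models have $\beta\le2/c_0$ by (18). Convex combinations preserve this bound. Merging preserves it too, since it only restricts the groupings in (3). Apply (18) again. ∎

We now show through two examples that both ends of (18) are needed.

### A. A solvable case

Let $W$ be the complete graph without loops, and let $\epsilon=0$. This is the planted coloring model. The identity grouping gives

$$\beta\ge\frac{\ln[q/(q-1)]}{\ln q}\ge\frac1{q\ln q}.$$

Banks, Moore, Neeman and Netrapalli [8] proved that $c^*\ge2(q-1)\ln(q-1)$ for this model. Combined with (18), these estimates give $\beta c^*\to2$ as $q\to\infty$. Thus neither the exponent nor the constant in the upper bound can be improved.

### B. Another solvable case

Let a cluster be a uniformly random string $\sigma=(y,g_1,\dots,g_k)$ over an alphabet of size $M$, and set

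$$K_{\sigma\sigma'}=\frac M{2k}\sum_{j=1}^k\big(\mathbf 1[y=g_j']+\mathbf 1[y'=g_j]\big). \tag{19}$$

This matrix satisfies (1). An edge matches the first symbol at one end with one of the other $k$ symbols at the other end.

**Proposition 9.** If $k\ge16$ and $M\ge2(36k)^2$, then $\beta\le1/k$ and $c^*\le6\sqrt k$.

*Proof.* The law of $(\sigma,\sigma')$ is an average of $2k$ laws with uniform marginals. In each of them, the two strings are independent given one shared symbol. Convexity, data processing and the independence of the $g_j$ give

$$I(f;f')\le\frac1k\sum_jI(f;g_j)\le\frac{H(f)}k .$$

Let $c=6\sqrt k$. Attribute each edge uniformly at random to one of the nonzero terms of (19). It is then attached to a symbol $g_j$ of one of its endpoints. For a given vertex and a given $j$, the number of attached edges is asymptotically Poisson with mean $c/2k$. These counts are asymptotically independent for distinct vertices.

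By Chebyshev's inequality, the number of symbols with at least two attached edges is, with high probability, at least

$$(1-o(1))\,N\,\frac{c^2}{8k}\,e^{-c/2k}>2N .$$

Consequently, the graph contains $2N$ edge-disjoint paths of length two, each of whose two ends have the same value of $y$.

The estimator outputs any labeling $\boldsymbol x\in\{1,\dots,M\}^N$ that has this property and has class fractions within $N^{-1/3}$ of $1/M$. The planted values of $y$ qualify with high probability.

Condition on a typical $\boldsymbol\sigma$, and fix such a balanced labeling with $Q(\boldsymbol x,\boldsymbol\sigma)<\delta$. By (1), the expected number of paths of length two with equally labeled ends is

$$\mu=\frac{c^2N}2\Big[\frac1M+O(\delta)+o(1)\Big]\le\frac{c^2N}M$$

for small $\delta$. Edge-disjoint paths occur independently. The probability that $2N$ of them occur is therefore at most $\mu^{2N}/(2N)!\le(ec^2/2M)^{2N}$, as in Ref. [22]. Summing over at most $M^N$ labelings gives $(e^2c^4/4M)^N\to0$. Hence the output has $Q\ge\delta$ with high probability. ∎

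In this family $\beta\to0$ and $c^*\le6\beta^{-1/2}$. Thus the theorem is false for every $\alpha>1$.

The same family shows how far the earlier general bounds can be from the threshold. Let $M\to\infty$ at fixed $k$.

- The bound of Ref. [13] applies only when $c\sup_T|T'|/|T|<1$. Taking $T=y$ gives $|T'|\ge\frac12\ln M-\ln 2k$, so this bound is at most $2+o(1)$.
- Evaluated at the diagonal overlap, the second-moment condition of Ref. [8] requires $c\,\mathrm{Var}(K)\le2H(\sigma)$, where the variance is over two independent clusters. Since $\mathrm{Var}(K)\ge M/2k-1$ and $H(\sigma)=(k+1)\ln M$, this bound tends to zero.

In contrast, (18) gives $c^*\ge k^{1/2-o(1)}$ as $k\to\infty$, uniformly in $M$.

## V. Summary and Discussion

For block models with equal expected degrees, we showed that the detectability threshold and the tree reconstruction threshold are determined by the groupings of the clusters, up to a nearly quadratic gap. The constants do not depend on the number of clusters or on the contrast of the affinities. This gives an information-theoretic form of the connection between detectability and hierarchy proposed in Ref. [10]. In particular, a sequence of regular module graphs has a diverging threshold at all noise strengths exactly when the fraction of entropy that its best grouping retains across an edge tends to zero.

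Our bounds do not locate the threshold of an individual model exactly, and the estimators use exhaustive search. The constant in Proposition 3 deteriorates as $\theta\to1$, so we do not know whether the theorem holds at the endpoint $\alpha=1$. We also leave open the opposite regime: whether $c^*$ stays uniformly above the percolation threshold $1$ whenever $\beta$ stays uniformly below $1$.
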